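# Cluster Recovery via Bisecting k-Means: Sharp Separation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart $k$ clusters must be for bisecting $k$-means, with optimal two-way splits, to recover them exactly. For clusters of bounded radius we give a closed-form sufficient condition and show that it is exactly optimal for every odd $k\ge3$. With equal cluster sizes, the critical ratio of separation to radius is $(k+\sqrt{k^2-1})\sqrt{k-1}\sim2k^{3/2}$. In dimension $d\le k$, with cluster sizes differing by a factor $\nu$, the critical ratio is $\nu\sqrt d\,k^{1-1/d}$ up to absolute constants. For spherical Gaussian mixtures with polynomially large clusters, the critical separation is the same quantity times $\sigma\sqrt{\log n}$. We also show that in high dimension, splitting along a few random directions can need polynomially less separation than splitting optimally.

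**Index Terms:** bisecting $k$-means, divisive clustering, exact recovery condition, Gaussian mixtures, greedy least squares

## 1. Introduction

Data in document analysis, vector quantization and taxonomy are often modeled as perturbed copies of a few prototypes. Suppose that $\{1,\dots,n\}$ is partitioned into clusters $C_1,\dots,C_k$, with $k\ge3$, and that we observe
$$x_i=\mu_j+\eta_i\in\mathbb R^d,\qquad i\in C_j, \tag{1}$$
where $\mu_j$ is the mean of the points in $C_j$. The separation is $\Delta=\min_{j\ne l}\|\mu_j-\mu_l\|$ and the radius is $r=\max_i\|\eta_i\|$. The usual estimate of the partition minimizes the $k$-means cost
$$\sum_{j=1}^k\sum_{i\in U_j}\|x_i-\bar x_{U_j}\|^2 \tag{2}$$
over partitions $U_1,\dots,U_k$, where $\bar x_U$ is the mean over $U$. This problem is NP-hard [1].

Separation guarantees are available for many approaches to (2). They cover its minimizers [2] and its convex relaxations [3]. For Gaussian mixtures, semidefinite programming succeeds at separation of order $\sigma\sqrt{\log n}$ in a wide range of parameters [4]. Closest to our question is the work of Großwendt, Röglin and Schmidt [5] on Ward's method, the greedy bottom-up algorithm for (2). It recovers the clusters once $\Delta/r$ exceeds a constant times the square root of the ratio of cluster sizes, for all $k$ and $d$.

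The greedy top-down algorithm, bisecting $k$-means (BKM), goes back to Edwards and Cavalli-Sforza [6] and became a standard tool after [7]. Savaresi and Boley [8] studied a single bisection of ellipsoidal data. Approximation ratios for hierarchical clustering objectives were obtained in [9, 10]. A familiar weakness of BKM is that an early split may pass through a cluster, and no later step can repair this. However, we know of no earlier result that determines the separation needed to prevent it.

This paper answers that question. We give an exact recovery condition for one split, and derive from it the exact dimension-free threshold for odd $k$ and the order of the threshold in every dimension. We then find the order of the threshold for Gaussian mixtures. In contrast to Ward's method, BKM needs separation polynomial in $k$, even for equal clusters in the plane.

Section 2 sets up notation and three lemmas. Section 3 treats clusters of bounded radius. Section 4 treats Gaussian data and random split directions, and Section 5 concludes.

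## 2. Preliminaries and Notation

Let $n_j=|C_j|$ and
$$m=\min_jn_j,\qquad w=\frac mn,\qquad \nu=\frac{\max_jn_j}{m},\qquad d_*=\min\{d,k\}.$$
Thus $1/(k\nu)\le w\le1/k$ and $\nu\le1/w$. The thresholds will be
$$\Gamma(k,w)=\frac{1+\sqrt{1-w^2}}{w}\sqrt{\frac{k-2+w}{1-w}},\qquad \Lambda=\nu\sqrt{d_*}\;k^{1-1/d_*}.$$

BKM starts with one cell containing all points. In each of $k-1$ iterations it divides one cell in two, choosing the cell and the division that decrease (2) the most. Ties are broken arbitrarily. BKM *succeeds* if its final cells are $C_1,\dots,C_k$. The two-way problem is solved exactly, which takes polynomial time for fixed $d$ [11].

When discussing a cell $U$, we put $N=|U|$, write $\operatorname{Av}$ for the average over $U$, and translate the data so that $\operatorname{Av}x=0$. A *split* is a nonconstant $s\in\{\pm1\}^U$. Let $\bar s=\operatorname{Av}s$, let $v_s$ be the unit vector proportional to $s-\bar s$, and let $X$ be the matrix with rows $x_i$, $i\in U$. The split decreases (2) by $NG(s)^2$, where its *score* is
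$$G(s)=\frac{\|v_s^\top X\|}{\sqrt N}=\frac{\|\operatorname{Av}(sx)\|}{\sqrt{1-\bar s^2}}. \tag{3}$$
The score is a seminorm in $X$. Moving every point by at most $\epsilon$ changes it by at most $\epsilon$.

A cell is *mixed* if it is a union of two or more clusters. A split of a mixed cell is *clean* if it is constant on each cluster. Let $\tau$ be the largest score of a clean split. For the clusters in $U$, put
$$p_j=n_j/N,\qquad a_j=(\mu_j,\tau)\in\mathbb R^{d+1}.$$
We identify $\eta_i$ with $(\eta_i,0)$. Following Dinkelbach's treatment of ratios [12], we remove the denominator in (3) by defining $V(s)=\operatorname{Av}\big(s_i(x_i,\tau)\big)$. Then
$$\tau^2-\|V(s)\|^2=(1-\bar s^2)\big(\tau^2-G(s)^2\big). \tag{4}$$
In particular, $\|V(s)\|\le\tau$ whenever $s$ is clean or constant.

In their analysis of orthogonal least squares, Hashemi and Vikalo [13] absorb the part of the noise lying in the span of the true columns into the coefficients, and bound only the orthogonal part. The first lemma uses this decomposition, with cluster indicators as the true columns.

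**Lemma 2.1.** *Let $s$ be a split of a mixed cell and let $t_j$ be its average on $C_j$. Let $s'$ assign to each cluster a majority sign of $s$, and put*
$$Q=\{i:s_i\ne s_i'\},\qquad \beta_j=p_j(1-|t_j|),\qquad \beta=\sum_j\beta_j=\frac{2|Q|}N.$$
*Then $V(s)=A+B$, where $A=\sum_jp_jt_ja_j$ and $B=\frac2N\sum_{i\in Q}s_i\eta_i$. Moreover, $\|B\|\le\beta r$ and*
$$\|A\|^2\le\tau^2-\sum_j\beta_j(2p_j-\beta_j)\|a_j\|^2. \tag{5}$$
*In particular, if $r=0$ then no split has score above $\tau$.*

*Proof.* The $\eta_i$ sum to zero on each cluster, so $\operatorname{Av}(s\eta)=\operatorname{Av}((s-s')\eta)=B$. Let $S$ give the clusters independent random signs with means $t_j$. Then $\mathbb EV(S)=A$, and
$$\tau^2\ge\mathbb E\|V(S)\|^2=\|A\|^2+\sum_jp_j^2(1-t_j^2)\|a_j\|^2.$$
This is (5). The last claim follows from (4). ∎

**Lemma 2.2.** *Every cluster $C_j$ in a mixed cell satisfies*

*(a) $\sqrt{p_j}\,\|a_j\|\le\tau\le\|a_j\|$;*

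*(b) $\|a_j\|^2\ge\Delta^2(1-p_j)/(k-2+p_j)$;*

*(c) $p_j\|a_j\|\ge\Delta/(21\Lambda)$.*

*Proof.* The split that isolates $C_l$ has squared score $p_l\|\mu_l\|^2/(1-p_l)$. Hence
$$p_l\|\mu_l\|^2\le(1-p_l)\tau^2, \tag{6}$$
which gives (a). Since $\sum_lp_l\mu_l=0$,
$$\begin{aligned}(1-p_j)\Delta^2&\le\sum_lp_l\|\mu_l-\mu_j\|^2=\sum_{l\ne j}p_l\|\mu_l\|^2+(1+p_j)\|\mu_j\|^2\\&\le(k-2+p_j)\tau^2+(1+p_j)\|\mu_j\|^2.\end{aligned}$$
This proves (b), because $k\ge3$.

For (c), assume $\Delta>0$ and let $\kappa=1/\max_lp_l$. Then $\kappa\le k$ and every $p_l\ge1/(\nu\kappa)$.

Suppose first that $\kappa<2$. For $l\ne j$, (6) and Cauchy–Schwarz give
$$\Delta\le\|\mu_j\|+\tau\sqrt{1/p_l-1}\le\|a_j\|/\sqrt{p_l}.$$
Choose $l$ so that one of $C_j,C_l$ is the largest cluster in the cell. Then $p_j\|a_j\|\ge p_jp_l\Delta\ge\Delta/(4\nu)$, which suffices since $\Lambda\ge\nu$.

Now suppose that $\kappa\ge2$. The centers lie in a subspace of dimension $d_*$. Consider the open ball about the origin of radius $R=\frac\Delta4(\kappa/2)^{1/d_*}$. If $R\le\Delta/2$, it contains at most one center. Otherwise, comparing volumes shows that it contains at most $(1+2R/\Delta)^{d_*}\le\kappa/2$ centers. In both cases their total weight is at most $1/2$, so
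$$\sum_lp_l\|\mu_l\|\ge R/2\ge\Delta\kappa^{1/d_*}/16. \tag{7}$$
For any vector $g$, assigning to $C_l$ the sign of $\langle g,\mu_l\rangle$ shows that
$$\sum_lp_l|\langle g,\mu_l\rangle|\le\tau\|g\|. \tag{8}$$
Average (8) over a standard Gaussian $g$ in the subspace and use (7). This gives $\tau\sqrt{d_*}\ge\sqrt{2/\pi}\,\Delta\kappa^{1/d_*}/16$. Part (c) now follows from $p_j\|a_j\|\ge\tau/(\nu\kappa)$. ∎

**Lemma 2.3.** *(a) The best split of a mixed cell decreases (2) by at least $m\Delta^2/4$. If $\Delta>2\sqrt\nu\,r$ and all optimal splits of mixed cells are clean, then BKM succeeds.*

*(b) Suppose that no optimal first split of a data set is clean. Add further clusters one at a time, each sufficiently far from those already present. Then BKM fails on the enlarged set.*

*Proof.* (a) Some center has $\|\mu_j\|\ge\Delta/2$, and $N\tau^2\ge n_j\|\mu_j\|^2$ by (6). A single cluster has cost at most $\nu mr^2<m\Delta^2/4$. Hence BKM makes a clean split of a mixed cell as long as such a cell exists, which is for $k-1$ iterations.

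(b) Translate the newest cluster by a vector of length $L\to\infty$. Then $G(s)/L$ converges to the score of $s$ on the indicator of that cluster. By Cauchy–Schwarz, this limit is maximized only by the split that isolates the cluster. The added clusters are therefore removed in reverse order. The original set is then either left unsplit or split through a cluster. ∎

## 3. Exact Recovery Condition for Bisecting k-Means

We first give a condition under which one greedy step makes no error. The name comes from Tropp's condition for greedy sparse approximation [14]. The case $r=0$ parallels Venkatraman's observation that noiseless binary segmentation cuts only at change points [15]. Related margins for the reassignment of single points appear in [16].

**Proposition 1 (exact recovery condition).** *All optimal splits of a mixed cell are clean if each of its clusters satisfies*
$$p_j\|a_j\|>\Big(1+\sqrt{1-p_j^2}\Big)r. \tag{9}$$

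*Proof.* Condition (9) says that $\|a_j\|$ exceeds the larger root of $p_jy^2-2ry+p_jr^2$. Hence $\|a_j\|>r$ and
$$p_j(\|a_j\|^2+r^2)>2r\|a_j\|\ge2r\tau.$$
Let $s$ be a split that is not clean, so that $0<\beta\le1$. Since $\beta_j\le\min\{p_j,\beta\}$,
$$(2p_j-\beta_j)\|a_j\|^2+\beta r^2\ge p_j(\|a_j\|^2+r^2)>2r\tau.$$
Multiplying by $\beta_j$, summing and applying (5) gives $\|A\|^2<(\tau-\beta r)^2$. Lemma 2.2(a) gives $\tau\ge p_j\|a_j\|>r$, so $\|A\|<\tau-\beta r$. Thus $\|V(s)\|<\tau$, and $G(s)<\tau$ by (4). ∎

The next theorem shows that this argument loses nothing in the worst case.

**Theorem 3.1.** *(i) In every dimension, BKM succeeds if $\Delta>\Gamma(k,w)\,r$.*

*(ii) Let $k\ge3$ be odd, let $w\in(0,1/k]$ be rational, and let $0<\rho<\Gamma(k,w)$. There is a data set in $\mathbb R^{k-2}$ with these values of $k$ and $w$, and with $\Delta/r=\rho$, on which BKM fails.*

*Proof.* (i) By Lemma 2.2(b), condition (9) holds if $\Delta>\Gamma(k,p_j)r$. We show that $\Gamma(k,p)\le\Gamma(k,w)$ for all $p\in[w,1-w]$. First,
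$$\frac{\partial\log\Gamma(k,p)}{\partial p}\le-\frac1{p\sqrt{1-p^2}}+\frac1{1-p^2},$$
and the right side is nonpositive for $p\le1/\sqrt2$. For $1/\sqrt2\le p\le1-w$,
$$\Gamma(k,p)\le(1+\sqrt2)\sqrt{\frac{k-1}w}\le\frac{1.9}w\sqrt{2w(k-1)}\le\Gamma(k,w).$$
The last step uses $w\le1/3$ and $2w(1-w)(k-1)\le k-2$. Finally, $\Gamma(k,w)\ge1.9/w>2\sqrt\nu$, so Lemma 2.3(a) applies.

(ii) Let $h=k-1$ and let $z\in\{\pm1\}^h$ have zero sum. Choose $\mu_1,\dots,\mu_h\in\mathbb R^{h-1}$ with Gram matrix
$$I-\frac1h\mathbf 1\mathbf 1^\top+\frac wh zz^\top.$$
These vectors sum to zero. Place a fraction $p=(1-w)/h$ of the points at each of them. The last cluster has weight $w$ and is divided equally between $\pm re$, where $e$ is the unit vector along $\sum_lz_l\mu_l$.

We have $\|\mu_l\|^2=1-p$, and $\|\mu_l-\mu_{l'}\|^2\ge2$ for distinct $l,l'\le h$. Hence $\Delta^2=1-p$. Set $r=\Delta/\rho$.

In a clean split, the side without the last cluster contains some number $t$ of clusters and has weight $tp$. The sum of their centers has squared norm at most $t-t^2/h+wt^2/h=t(1-tp)$. Therefore
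$$G(s)^2\le\frac{p^2t(1-tp)}{tp(1-tp)}=p.$$
Now give the first $h$ clusters the signs $z$, and give the points $\pm re$ the signs $\pm1$. This split has $\bar s=0$ and score
$$p\sqrt{h(1+w)}+wr=\sqrt p\,\sqrt{1-w^2}+wr.$$
This exceeds $\sqrt p$ exactly when $r>w\sqrt p/(1+\sqrt{1-w^2})$. Since $\Delta/\sqrt p=\sqrt{(k-2+w)/(1-w)}$, that inequality is $\Delta/r<\Gamma(k,w)$. So no optimal first split is clean. ∎

*Remark 1:* For equal sizes, $\Gamma(k,1/k)=(k+\sqrt{k^2-1})\sqrt{k-1}$. This is about $8.24$ for $k=3$ and about $2020$ for $k=101$. For even $k$, Lemma 2.3(b) gives the lower bound $\Gamma(k-1,1/(k-1))$. The threshold for equal sizes is therefore $(2+o(1))k^{3/2}$ along all $k$.

The extremal example uses about $k$ dimensions. We next determine the threshold when the dimension is restricted.

**Theorem 3.2.** *(i) BKM succeeds if $\Delta>42\Lambda r$.*

*(ii) For all $k\ge3$, $d\ge1$ and rational $\nu\ge1$, there is a data set with these parameters and with $\Delta\ge\Lambda r/600$ on which BKM fails.*

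*Proof.* Part (i) follows from Lemma 2.2(c), Proposition 1 and Lemma 2.3(a).

For (ii), let $D=\min\{d,\lfloor(k-1)/2\rfloor\}$, and let $h$ be the largest multiple of $2D$ not exceeding $k-1$. Then $h\ge k/3$ and $D\ge d_*/4$. Also $k^{-1/D}\ge k^{-1/d_*}/5$, because either $D=d_*$ or $D\ge k/4$.

*A packing.* Start with the origin in $\mathbb R^D$. Repeatedly add a set $\{\pm tb_1,\dots,\pm tb_D\}$, where $t\le1$ and $(b_i)$ is an orthonormal basis, keeping all distances at least $\rho_0=k^{-1/D}/2$.

This is possible while fewer than $k$ points are present. Indeed, choose the basis uniformly at random and choose $t^D$ uniformly in $[0,1]$. Each new point is uniform in the unit ball. The probability that some new point is within $\rho_0$ of an old one is less than $2Dk\rho_0^D\le1$. Outside this event $t\ge\rho_0$, so the new points are also separated from each other.

Stop after adding $h$ points, and rescale by $\sqrt D$. We obtain a set $Z=-Z$ of size $h$ with $\frac1h\sum_{z\in Z}zz^\top\preceq I$, such that $Z\cup\{0\}$ has separation at least $\rho_0\sqrt D$.

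*The centers.* Let the unit vector $e$ maximize $\frac1h\sum_z|\langle e,z\rangle|$, and call the maximum $\zeta\le1$. Let $o(z)$ be the sign of $\langle e,z\rangle$, with ties resolved so that $o(-z)=-o(z)$. Every sign pattern satisfies $\|\frac1h\sum_zs(z)z\|\le\zeta$, and consequently $\frac1h\sum_zo(z)z=\zeta e$. Define
$$\theta_0=0,\qquad \theta_z=z+9\,o(z)e\quad(z\in Z).$$
This displacement decreases no pairwise distance. Give $\theta_0$ a cluster of size $m$ and every $\theta_z$ a cluster of size $\nu m$. The central cluster has weight $p=1/(1+\nu h)$, and the centers have separation at least
$$\rho_0\sqrt D\ge\Lambda p/60. \tag{10}$$

*Clean splits.* For a clean split $s$, put $b=|\frac1h\sum_zs(z)|$. Because $o$ is balanced and $Z$ is centered,
$$\Big|\frac1h\sum_zs(z)o(z)\Big|\le1-b,\qquad \Big\|\frac1h\sum_zs(z)z\Big\|\le\min\{\zeta,\sqrt{1-b^2}\}.$$
Also $|\bar s|\le p+(1-p)b$, so $1-\bar s^2\ge(1-p^2)(1-b)$. Put $H=9+\zeta$ and $c_p=\sqrt{(1-p)/(1+p)}$. For $b<1$,
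$$G(s)\le c_p\Big(9\sqrt{1-b}+\min\Big\{\frac\zeta{\sqrt{1-b}},\sqrt2\Big\}\Big)\le c_p(H-b). \tag{11}$$
For the second inequality, the parenthesis is at most $9(1-b/2)+\zeta(1+b)$ when $b\le1/2$, and at most $11/\sqrt2<8$ otherwise. If $b=1$ then $G(s)=0$, so the final bound still holds. Equality holds when $s=o$ on $Z$.

*A better split.* Take $m$ even. Place the outer clusters exactly at their centers, and divide the central cluster equally between $\pm re$, with $r=10p$. The split that follows $o$ and gives $\pm re$ the signs $\pm1$ has score
$$(1-p)H+pr\ge(1-p+p^2)H>\frac H{1+p}\ge c_pH.$$
Thus no optimal first split is clean, while $\Delta\ge\Lambda r/600$ by (10). Lemma 2.3(b) brings the number of clusters up to $k$. ∎

*Remark 2:* For equal sizes, the threshold is constant on the line, of order $\sqrt k$ in the plane, and of order $k\sqrt d$ for $\log k\le d\le k$. It grows linearly in $\nu$, whereas order $\sqrt\nu$ suffices for Ward's method [5]. The sufficient conditions above also hold if BKM always splits the cell of largest cost, by the proof of Lemma 2.3(a). The counterexamples hold under every rule for choosing the cell.

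## 4. Exploiting Randomness in Data and Splits

Now let $x_i=\theta_j+\sigma g_i$ for $i\in C_j$, where the $g_i\sim\mathcal N(0,I_d)$ are independent. Put $\Delta_0=\min_{j\ne l}\|\theta_j-\theta_l\|$. The radius is of order $\sigma\sqrt{d+\log n}$, so a direct use of Theorem 3.2 is wasteful when $d\gg\log n$. The following theorem removes this loss.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that the following holds whenever $0<\delta<1$ and $m\ge(kd\nu/\delta)^{C_0}$.*

*(i) If $\Delta_0\ge400\,\Lambda\sigma\sqrt{\log n}$, then BKM succeeds with probability at least $1-\delta$.*

*(ii) For all such $k,d,m,\nu$ with $\nu m$ an integer, there is a mixture with $\Delta_0\ge\Lambda\sigma\sqrt{\log n}/1100$ on which BKM fails with probability at least $1-\delta$.*

For (i) we compare BKM with an ideal run that is independent of the noise tested against it, as Tropp and Gilbert [17] did for matching pursuit. An additional difficulty is that exponentially many clean splits may be nearly tied, and the noise could select among them. We exclude this with a winner-gap estimate in the spirit of [18].

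*Proof of (i).* Take $\sigma=1$ and set
$$\lambda=3\sqrt{\log n},\qquad T=\sqrt{kd}+\lambda,\qquad \epsilon=\frac{\delta}{6kT^2}.$$
Since $w\ge1/(k\nu)$ and $n\le k\nu m\le m^2$, a large $C_0$ ensures that
$$\sqrt m>\frac{4d(1+\lambda)}{\epsilon w^2},\qquad \frac{2d}m\Big(\frac{2T}{\sqrt w}+T^2\Big)\le1. \tag{12}$$

Let $M$ be the $n\times d$ matrix whose rows in $C_j$ equal the empirical mean $\mu_j$. On the $kd$-dimensional space of matrices that are constant on clusters, $M$ is Gaussian with identity covariance. It is independent of $(\eta_i)$.

The *ideal tree* is obtained by recursively applying the best clean split $s^*$ to each mixed cell. It depends only on $M$ and has $k-1$ mixed cells. Its splits are almost surely unique up to sign, since a tie is a nontrivial quadratic equation in $M$.

*Step 1: concentration.* With probability $1-O(1/n)$, the following three statements hold.

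- **(E1)** $\|M-\mathbb EM\|_F\le T$.
- **(E2)** $\|\sum_{i\in Q}s_i\eta_i\|\le\sqrt{|Q|d}+|Q|\lambda$ for all sets $Q$ and all signs $s_i$.
- **(E3)** $|\langle V(s^*),\eta_i\rangle|\le\tau\lambda$ for every mixed cell of the ideal tree and every $i$ in it.

By Gaussian concentration of the norm, (E1) fails with probability at most $n^{-9/2}$. In (E2), a sum of $q$ terms is a centered spherical Gaussian with coordinate variance at most $q$. It violates the bound with probability at most $n^{-9q/2}$, and there are at most $(2n)^q$ such sums. For (E3), condition on $M$, use $\|V(s^*)\|=\tau$, and take a union bound over at most $kn$ pairs.

By (12), (E1) implies $\Delta\ge\Delta_0-2T/\sqrt m\ge\Delta_0/2$. Also, (E2) implies $r\le T$.

*Step 2: a gap in every cell.* We claim that, with probability at least $1-\delta/2-kn^{-9/2}$, every mixed cell of the ideal tree satisfies
$$G(s)\le\tau-\epsilon w/\sqrt N\qquad\text{for all clean }s\ne\pm s^*. \tag{13}$$

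Number the mixed cells by a rule depending only on the tree, and fix one number. Let $\mathcal M$ be the set of tie-free matrices satisfying (E1). For $M\in\mathcal M$, let $U$ be the cell with that number and let $U_1,U_2$ be its children. Let $\Pi$ be the orthogonal projection that averages the rows within $U_1$, averages them within $U_2$, and leaves the other rows unchanged. With $N$ and $\tau$ referring to $U$, define
$$\Phi(M)=(1-\alpha)M+\alpha\Pi M,\qquad \alpha=\frac{\epsilon}{\sqrt N\,\tau}.$$
Here $\alpha\le\epsilon$, since $N\tau^2\ge m\Delta^2/4\ge1$.

We check that $\Phi$ preserves the ideal tree. Cells disjoint from $U$ are unchanged, and cells inside $U_1$ or $U_2$ undergo a homothety. Consider a cell $W\supseteq U$ with best clean score $\tau_W$. Its optimal split is constant on $U_1$ and on $U_2$, so the score of that split is unchanged. Apply Lemma 2.1 to $\Pi M$, regarding $U_1$ and $U_2$ as clusters of radius zero. It shows that every split of $W$ has score at most $\tau_W$ on $\Pi M$. Hence every other clean split of $W$ satisfies
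$$G_{\Phi(M)}(s)\le(1-\alpha)G_M(s)+\alpha G_{\Pi M}(s)<\tau_W. \tag{14}$$

For $W=U$ we have $G_{\Pi M}(s)=\tau|\langle v_s,v_{s^*}\rangle|$. A clean $s\ne\pm s^*$ divides one child into two parts whose weights $y,y'$ in $U$ are both at least $w$. The variance of $s$ within that child gives
$$1-\langle v_s,v_{s^*}\rangle^2\ge\frac{4yy'}{y+y'}\ge2w.$$
Thus $G_{\Pi M}(s)\le(1-w)\tau$, and the first inequality in (14) shows that $\Phi(M)$ satisfies (13) in $U$.

The map $\Phi$ is injective. Its value determines the tree, then $\Pi$ and $\Pi M=\Pi\Phi(M)$, then $\alpha$, and finally $M$. For a fixed tree, $\alpha$ depends only on $\Pi M$. The Jacobian is therefore block triangular, with determinant at least $(1-\epsilon)^{kd}$. By (6),
$$\|\Phi(M)-M\|_F\le\alpha\Big(N\sum_{C_j\subseteq U}p_j\|\mu_j\|^2\Big)^{1/2}\le\epsilon\sqrt k.$$
A change of variables in the Gaussian density now yields
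$$\Pr\{M\in\Phi(\mathcal M)\}\ge(1-\epsilon)^{kd}e^{-T\epsilon\sqrt k-\epsilon^2k/2}\Pr\{M\in\mathcal M\}\ge1-3T^2\epsilon-n^{-9/2}.$$
A union bound over the $k-1$ numbers proves the claim.

Clean splits have $1-\bar s^2\ge2w$. Hence (4) and (13) imply
$$\|V(s)\|\le\tau-\epsilon w^2/\sqrt N\qquad\text{for all clean }s\ne\pm s^*. \tag{15}$$

*Step 3: the ideal splits are optimal.* Assume (E1)–(E3) and (15), and fix a mixed cell of the ideal tree. Lemma 2.2(c) gives $p_j\|a_j\|\ge3\lambda$. Suppose that a split $s$ is not clean and has $\|V(s)\|\ge\tau$. Use the notation of Lemma 2.1, with $q=|Q|\ge1$. By (5),
$$\|A\|^2\le\tau^2-3\lambda\beta\tau,\qquad\text{so}\qquad\|A\|\le\tau-3\lambda q/N. \tag{16}$$
Together with (E2), this gives $3\lambda q\le2\sqrt{qd}+2\lambda q$, and so $q\le d$. Consequently $\beta\le2d/m$ and $\|B\|\le2d(1+\lambda)/N$.

The random rounding $S$ from Lemma 2.1 equals $s'$ with probability at least $1-q/m\ge1/2$. If $s'$ were neither constant nor $\pm s^*$, then (15) and (12) would give
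$$\|V(s)\|\le\mathbb E\|V(S)\|+\|B\|\le\tau-\frac{\epsilon w^2}{2\sqrt N}+\frac{2d(1+\lambda)}N<\tau.$$
So $s'$ is constant or equals $\pm s^*$. In the first case $V(s')$ is orthogonal to $B$, and in the second case (E3) applies. Either way, $|\langle V(s'),B\rangle|\le\beta\tau\lambda$.

Lemma 2.2(a) gives $\|A-V(s')\|\le\beta\tau/\sqrt w$ and $\tau\ge1$. Expanding $\|A+B\|^2$ and using (16) and (12), we obtain
$$\|V(s)\|^2\le\tau^2-\beta\tau\Big(\lambda-\frac{2\beta r}{\sqrt w}-\frac{\beta r^2}\tau\Big)<\tau^2.$$
This is a contradiction. Hence $\pm s^*$ are the only optimal splits.

*Step 4: the order of the cells.* By (E2), splitting $q\le n_j/2$ points off a single cluster decreases (2) by at most
$$2(\sqrt d+\lambda\sqrt q)^2\le3\nu m\lambda^2<m\Delta^2/4.$$
By Lemma 2.3(a), BKM therefore splits all mixed cells of the ideal tree first, and succeeds. The total failure probability is $\delta/2+O(1/n)\le\delta$. ∎

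*Proof of (ii).* Use the centers and sizes from the proof of Theorem 3.2, with $\sigma=12p/\sqrt{\log m}$. The separation bound follows from (10) and $n\le m^2$. First consider the cell formed by these $h+1$ clusters.

With probability $1-O(1/m)$, every empirical mean is within $p/2$ of its center. Clean scores then change by at most $p/2$. By (11), the best clean split has $b\le p/c_p\le\sqrt2\,p<2/h$. Since $b$ is a multiple of $2/h$, it follows that $b=0$ and $|\bar s|=p$.

The hyperplane bisecting the two means of a split lies at distance $G(s)|\bar s|/\sqrt{1-\bar s^2}$ from the mean of the cell. For the best clean split this distance is at most $10.5p$. The hyperplane is therefore within $12p$ of the empirical mean of the central cluster.

This hyperplane depends only on $M$. Given $M$, the components of the central residuals along its normal are distributed as $\sigma(\xi_i-\bar\xi)$, for $m$ independent standard Gaussians $\xi_i$. With probability $1-O(1/m)$, their maximum exceeds $\sigma\sqrt{\log m}=12p$ and their minimum is below $-12p$. Some central point is then strictly closer to the mean of the opposite side, and reassigning it lowers (2). So no clean split is optimal.

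Finally, add the remaining clusters as in Lemma 2.3(b), far enough away that they are removed first with probability at least $1-\delta/2$. ∎

Randomness in the algorithm can also help. Consider the following variant, whose splitting rule is similar to that of the random projection trees in [19]. In each iteration, take the cell of largest cost and draw $L=\lceil2\pi\log(2k/\delta)\rceil$ fresh standard Gaussian vectors $g$. For each $g$, find the optimal split of the scalars $\langle g,x_i\rangle$ by sorting. Apply the split whose one-dimensional score is largest. The total running time is $O(kLn(d+\log n))$.

**Theorem 4.2.** *For any data set (1) with equal cluster sizes, this variant succeeds with probability at least $1-\delta$ if*
$$\Delta>123\,k^{1-1/d_*}\,r',\qquad r'=r\sqrt{2\log(4nkL/\delta)}.$$

*Proof.* With probability at least $1-\delta/2$, all projected radii are at most $r'$.

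Consider a mixed cell with $\kappa\ge2$ clusters, and put $Y=\sum_jp_j|\langle g,\mu_j\rangle|$. We have
$$\mathbb EY=\sqrt{2/\pi}\,\sum_jp_j\|\mu_j\|,\qquad \mathbb EY^2\le\Big(\sum_jp_j\|\mu_j\|\Big)^2.$$
By the Paley–Zygmund inequality and (7), $Y\ge\Delta\kappa^{1/d_*}/41$ with probability at least $1/(2\pi)$. By (8), the best clean score of the projected data is at least $Y$. So, except with probability $\delta/(2k)$, the selected direction has optimal score above $3\kappa r'$.

Moving the projected points to their cluster means changes each score by at most $r'$. By Lemma 2.1, the best clean score in the selected direction therefore exceeds $2\kappa r'$. Since $p_j=1/\kappa$, condition (9) holds for the projected data, and the selected split is clean. A union bound over the iterations and the cost comparison in Lemma 2.3(a) finish the proof. ∎

*Remark 3:* Let $d\ge k$, let $n$ be polynomial in $k$, and fix $\delta$. Random directions then succeed once $\Delta/r$ is of order $k\sqrt{\log k}$. Optimal splits need order $k^{3/2}$, already on the example of Theorem 3.1 with $2k$ points.

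## 5. Conclusion

We determined the worst-case separation that bisecting $k$-means needs for exact recovery. Without a restriction on the dimension, it is exactly $\Gamma(k,w)r$ for odd $k$. In dimension $d$ it is of order $\Lambda r$, and for Gaussian mixtures with polynomially large clusters it is of order $\Lambda\sigma\sqrt{\log n}$. Three questions remain open: the exact constant for even $k$, Gaussian mixtures with small clusters, and splits computed by Lloyd iterations, which our guarantees do not cover.
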